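# Sharp optimality guarantees for the SCF iteration that maximizes the sum of coupled traces

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang, Zhang and Li proposed a self-consistent-field (SCF) iteration to maximize a sum of coupled traces over $n\times k$ matrices with orthonormal columns. They proved that its accumulation points satisfy certain necessary conditions for a maximizer. Those conditions do not guarantee any fixed fraction of the global maximum. We determine what fraction the iteration does guarantee when the quadratic forms are positive definite and $n>2k$. Without linear terms, the limiting objective value is at least $1/2$ of the global maximum for almost every initial guess. With linear terms, the fraction is $2/(2+3\sqrt3)$ for one block and $1/17$ for any number of blocks, provided that the limit satisfies a rank condition. This condition is automatic for almost all linear terms. None of the three constants can be improved. We also analyze a variant with plane rotations. For positive semidefinite forms without linear terms, it attains the fraction $1/2-O(k/i)$ after $i$ steps from every initial guess.

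**Keywords** Coupled traces · Stiefel manifold · Nonlinear polar decomposition · SCF · Second order condition · Approximation ratio

**Mathematics Subject Classification** 65F30 · 65H17 · 65K05 · 90C26

## 1 Introduction

We consider the problem

$$
f_{\max}:=\max_{X^{\mathrm T}X=I_k}\Big\{f(X):=\sum_{j=1}^{\ell}\big[\operatorname{tr}(X_j^{\mathrm T}A_jX_j)+2\operatorname{tr}(X_j^{\mathrm T}D_j)\big]\Big\},\tag{1.1}
$$

where $X=[X_1,\dots,X_\ell]\in\mathbb R^{n\times k}$ and $X_j,D_j\in\mathbb R^{n\times k_j}$. Adding a multiple of $I_n$ to $A_j$ changes $f$ by a constant on the feasible set, so we assume throughout that $A_j\succeq0$. With $\langle X,Y\rangle=\operatorname{tr}(X^{\mathrm T}Y)$, put

$$
\begin{gathered}
\mathscr A(X)=[A_1X_1,\dots,A_\ell X_\ell],\qquad D=[D_1,\dots,D_\ell],\\
\mathscr B(X)=\mathscr A(X)+D,\qquad q(X)=\langle X,\mathscr A(X)\rangle .
\end{gathered}\tag{1.2}
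$$

Then $f(X)=q(X)+2\langle X,D\rangle$. The case $\ell=1$ is the MAXBET subproblem. The case $D=0$ with all $k_j=1$ is the sum of heterogeneous quadratic forms [3].

Wang, Zhang and Li [16] showed that a global maximizer satisfies

$$
\mathscr B(X)=X\Lambda,\qquad \Lambda\succeq0,\qquad X_j^{\mathrm T}D_j\succeq0\quad\text{for }1\le j\le\ell .\tag{1.3}
$$

The first two conditions form a nonlinear polar decomposition (NPD), and [16] solves it by an SCF iteration, restated below as Algorithm 1. The main convergence results there are Theorems 3.1 and 3.2. They say that the objective values increase, that every accumulation point satisfies (1.3), and that the iterates converge under isolatedness and full rank assumptions.

These results leave open how good the computed objective value is. For example, take $k=1$, $D=0$ and $A_1=\operatorname{diag}(1,a)$ with $a$ large. The vector $e_1$ satisfies (1.3) and is left fixed by the iteration, yet $f(e_1)=f_{\max}/a$.

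We show that such poor limits are exceptional. Define

$$
\gamma=\begin{cases}1/2&\text{if }D=0,\\[2pt] 2/(2+3\sqrt3)\approx0.278&\text{if }D\ne0\text{ and }\ell=1,\\[2pt] 1/17&\text{otherwise.}\end{cases}\tag{1.4}
$$

Our main result, Theorem 3.1, assumes $A_j\succ0$ and $n>2k$. It states that, for almost every initial guess, the unmodified iteration satisfies

$$
\lim_{i\to\infty}f(X^{(i)})\ge\gamma f_{\max},
$$

provided that some accumulation point has $\operatorname{rank}(X_j^{\mathrm T}D_j)=\operatorname{rank}(D_j)$ for all $j$. The proviso is vacuous for $D=0$ and holds for almost every $D$. Each constant in (1.4) is best possible for this iteration. Definiteness can be arranged by a shift, and $n>2k$ by padding (Remark 3.1).

The iteration is a generalized power method [6] combined with a change of basis in each block. Its theory was extended to many other objectives by Li [9], again with conclusions of the type (1.3). Lu and Li [11] identified the rank condition above and obtained local rates for a related eigenvector-based SCF. Global optimality is known for structured data, such as heteroscedastic probabilistic PCA [15, 17]. For $D=0$, Gilman, Burer and Balzano [5] gave a certificate of global optimality, which a computed point may or may not pass. Guarantees for arbitrary semidefinite data with $D=0$ have come from rounding semidefinite programs (SDP). Cory-Wright and Pauphilet [4] obtained the ratio $1/3$, and they explain how the ratio $1/(2\sqrt2)$ follows from Naor, Regev and Vidick [14]. Both results apply to more general quadratic objectives. We know of no earlier constant-factor guarantee for the local maximizers of (1.1) or for its SCF iteration.

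Several of our tools are borrowed. Montanari [12] used second order conditions to bound the value of local maxima on products of spheres. Convergence through the Łojasiewicz inequality follows [1], and was applied to polar iterations in [8]. The plan for avoiding saddle points is that of [7], with analyticity used to control preimages of null sets as in [13]. The saddle avoidance theorem of [7] does not apply directly here, because the SCF map can be multivalued, even at a saddle point, and need not be a local diffeomorphism.

Section 2 proves the bounds (1.4) at second order points and shows that they are sharp. Section 3 proves the main theorem. Section 4 gives a finite-step guarantee for a variant of the iteration. Section 5 specializes the results, and Section 6 concludes.

**Notation.** $\mathbb O^{n\times k}=\{X\in\mathbb R^{n\times k}:X^{\mathrm T}X=I_k\}$ is abbreviated to $\mathbb O$. Its tangent space at $X$ is $\mathbb T_X=\{Z:\operatorname{sym}(X^{\mathrm T}Z)=0\}$, where $\operatorname{sym}(C)=(C+C^{\mathrm T})/2$. The orthogonal projection onto $\mathbb T_X$ is $\Pi_X(Z)=Z-X\operatorname{sym}(X^{\mathrm T}Z)$. The spectral, Frobenius and trace norms are $\|\cdot\|_2$, $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_{\mathrm{tr}}$, and $\mathcal R(\cdot)$ is the column space. If $B=Y\Lambda$ with $Y\in\mathbb O$ and $\Lambda\succeq0$, then $Y$ is an *orthogonal polar factor* of $B$. The $p$th columns of $X,Y,D$ are $x_p,y_p,d_p$, and $A_{(p)}$ is the matrix $A_j$ of the block that contains column $p$. We put $\mu=\min_j\lambda_{\min}(A_j)$. Null sets in $\mathbb O$ refer to the uniform measure.

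## 2 Second order condition and the global maximum

For all $X,Y\in\mathbb R^{n\times k}$,

$$
f(Y)-f(X)=2\langle Y-X,\mathscr B(X)\rangle+q(Y-X).\tag{2.1}
$$

For $X,Y\in\mathbb O$ and symmetric $\Lambda$,

$$
2\langle Y-X,Y\Lambda\rangle=\langle Y-X,(Y-X)\Lambda\rangle=-2\langle Y-X,X\Lambda\rangle .\tag{2.2}
$$

Hence, if $X$ is a KKT point, that is, $\mathscr B(X)=X\Lambda$ with $\Lambda$ symmetric, then

$$
f(Y)-f(X)=q(Y-X)-\langle Y-X,(Y-X)\Lambda\rangle\quad\text{for }Y\in\mathbb O.\tag{2.3}
$$

Letting $Y$ approach $X$ along a curve gives the second order necessary condition for a local maximizer:

$$
q(Z)\le\langle Z,Z\Lambda\rangle\quad\text{for all }Z\in\mathbb T_X.\tag{2.4}
$$

We call $X\in\mathbb O$ a *second order point* if it satisfies (1.3) and (2.4). Every global maximizer is one.

The test direction in the first lemma is also used in [5, Appendix B].

**Lemma 2.1** *Let $n>k$. At a KKT point satisfying (2.4), we have $\Lambda\succeq\mu I_k$. Moreover, a second order point remains one if each $A_j$ is replaced by $A_j-\alpha_jI_n\succeq0$.*

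*Proof* Take a unit vector $v\perp\mathcal R(X)$ and $Z=vc^{\mathrm T}\in\mathbb T_X$. Then (2.4) gives $c^{\mathrm T}\Lambda c\ge q(Z)\ge\mu\|c\|_2^2$.

The shift replaces $\Lambda$ by $\Lambda-\operatorname{diag}(\alpha_jI_{k_j})$ and changes both sides of (2.4) by the same amount. The new multiplier is positive semidefinite by the first part, applied to the shifted problem. □

The next lemma tests (2.4) on the rotation in a plane through one column of $X$.

**Lemma 2.2** *Let $X$ be a second order point, and put $M=X\Lambda X^{\mathrm T}$ and $\lambda_p=x_p^{\mathrm T}Mx_p$. For $1\le p\le k$,*

$$
w^{\mathrm T}A_{(p)}w\le\lambda_p\|w\|_2^2+w^{\mathrm T}Mw\quad\text{whenever }w\perp x_p.\tag{2.5}
$$

*Proof* Let $\Omega=wx_p^{\mathrm T}-x_pw^{\mathrm T}$ and $Z=\Omega X\in\mathbb T_X$. The $p$th column of $Z$ is $w$, and all other columns contribute nonnegatively to $q(Z)$. Thus $q(Z)\ge w^{\mathrm T}A_{(p)}w$. Since $\Omega^{\mathrm T}\Omega=\|w\|_2^2x_px_p^{\mathrm T}+ww^{\mathrm T}$,

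$$
\langle Z,Z\Lambda\rangle=\operatorname{tr}(M\Omega^{\mathrm T}\Omega)=\lambda_p\|w\|_2^2+w^{\mathrm T}Mw .
$$

Now apply (2.4). □

**Theorem 2.1** *Let $A_j\succeq0$ and $n\ge k$, and let $X$ be a second order point. Then*

(a) $f_{\max}\le2f(X)+4\|D\|_{\mathrm{tr}}$;

(b) $f_{\max}\le17f(X)$;

(c) $f_{\max}\le(1+\tfrac32\sqrt3)f(X)$ *if $\ell=1$.*

*In particular, $f(X)\ge\gamma f_{\max}$.*

*Proof* Let $t=\operatorname{tr}\Lambda=\operatorname{tr}M=\sum_p\lambda_p$. By (1.3), each $x_p^{\mathrm T}d_p$ is nonnegative, and

$$
q(X)\le q(X)+\langle X,D\rangle=t\le t+\langle X,D\rangle=f(X).\tag{2.6}
$$

Fix $Y\in\mathbb O$. Since $M\succeq0$, we have $\sum_py_p^{\mathrm T}My_p\le t$. Write $y_p=c_px_p+w_p$ with $w_p\perp x_p$, so that $\|w_p\|_2^2=1-c_p^2$.

For item (a), put $N_p=A_{(p)}-M$. The KKT condition gives $N_px_p=-d_p$, so

$$
y_p^{\mathrm T}N_py_p=w_p^{\mathrm T}N_pw_p-2c_py_p^{\mathrm T}d_p+c_p^2x_p^{\mathrm T}d_p .
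$$

By (2.5), $w_p^{\mathrm T}N_pw_p\le\lambda_p$. Hence

$$
y_p^{\mathrm T}A_{(p)}y_p+2y_p^{\mathrm T}d_p\le y_p^{\mathrm T}My_p+\lambda_p+2(1-c_p)y_p^{\mathrm T}d_p+x_p^{\mathrm T}d_p .
$$

Sum over $p$, and use $\|Y\operatorname{diag}(1-c_p)\|_2\le2$ and (2.6), to get

$$
f(Y)\le2t+4\|D\|_{\mathrm{tr}}+\langle X,D\rangle\le2f(X)+4\|D\|_{\mathrm{tr}} .
$$

For item (b), expand the right-hand side of (2.5):

$$
w_p^{\mathrm T}A_{(p)}w_p\le\lambda_p+y_p^{\mathrm T}My_p-2c_py_p^{\mathrm T}Mx_p\le\Big(\sqrt{\lambda_p}+\sqrt{y_p^{\mathrm T}My_p}\Big)^2 .
$$

It follows that

$$
\|A_{(p)}^{1/2}y_p\|_2\le\sqrt{\lambda_p}+\sqrt{y_p^{\mathrm T}My_p}+\|A_{(p)}^{1/2}x_p\|_2 .
$$

Minkowski's inequality and (2.6) give $\sqrt{q(Y)}\le3\sqrt t$. Because $D=X\Lambda-\mathscr A(X)$,

$$
f(Y)=q(Y)+2\langle Y,X\Lambda\rangle-2\langle Y,\mathscr A(X)\rangle\le9t+2t+2\sqrt{q(Y)q(X)}\le17t\le17f(X).
$$

For item (c), write $Y=XC+V$ with $X^{\mathrm T}V=0$, so that $V^{\mathrm T}V=I-C^{\mathrm T}C$. Define

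$$
\kappa\sqrt t=\|\Lambda^{1/2}C\|_{\mathrm F}\ \ (0\le\kappa\le1),\qquad a=\|\Lambda^{1/2}(C-I)\|_{\mathrm F},\qquad b=\sqrt{t(1-\kappa^2)} .
$$

Then $a\le(1+\kappa)\sqrt t$ and

$$
a^2+b^2=2\operatorname{tr}(\Lambda(I-C))=\langle Y-X,(Y-X)\Lambda\rangle .
$$

The SVD of $C$ provides an orthogonal $Q$ with $Q^{\mathrm T}C^{\mathrm T}CQ=CC^{\mathrm T}$. Since $\ell=1$, condition (2.4) with $Z=VQ$ gives

$$
q(V)=q(VQ)\le\operatorname{tr}\big((I-CC^{\mathrm T})\Lambda\big)=b^2 .
$$

Also $X^{\mathrm T}A_1X=\Lambda-X^{\mathrm T}D\preceq\Lambda$, so $q(X(C-I))\le a^2$. Thus $q(Y-X)\le(a+b)^2$, and (2.3) yields

$$
f(Y)-f(X)\le2ab\le2t(1+\kappa)\sqrt{1-\kappa^2}\le\tfrac32\sqrt3\,t\le\tfrac32\sqrt3\,f(X).
$$

The function of $\kappa$ is largest at $\kappa=1/2$. □

The following examples show that the constants are sharp. In each of them all $k_j=1$, all $x_j^{\mathrm T}d_j=0$, and (2.4) holds with equality.

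**Example 2.1** Let $n=3$, $k=2$, $D=0$, $A_1=\operatorname{diag}(0,1,0)$, $A_2=\operatorname{diag}(0,1,1)$, and $X=[e_1,e_2]$. Then $\Lambda=\operatorname{diag}(0,1)$. A tangent vector has the form $Z=[\theta e_2+ae_3,\,-\theta e_1+be_3]$, and both sides of (2.4) equal $\theta^2+b^2$. We have $f(X)=1$ and $f([e_2,e_3])=2$.

**Example 2.2** Let $n=2$, $k=1$, $A_1=aa^{\mathrm T}$ with $a=e_2-e_1$, $D=e_2$, and $X=e_1$. Then $\Lambda=1=e_2^{\mathrm T}A_1e_2$. We have $f(X)=1$ and $f\big((-e_1+\sqrt3e_2)/2\big)=1+\tfrac32\sqrt3$.

**Example 2.3** Let $n=k=\ell\ge2$, and let $\mathbf 1$ be the vector of all ones. Put

$$
a_j=\mathbf 1-2e_j,\qquad A_j=a_ja_j^{\mathrm T},\qquad D_j=2(\mathbf 1-e_j),\qquad X=I_k .
$$

Then $A_je_j+D_j=\mathbf 1$, so $\Lambda=\mathbf 1\mathbf 1^{\mathrm T}$. A tangent vector $Z$ is skew-symmetric, whence

$$
q(Z)=\|Z^{\mathrm T}\mathbf 1\|_2^2=\|Z\mathbf 1\|_2^2=\langle Z,Z\Lambda\rangle .
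$$

We have $f(X)=k$. The orthogonal matrix $Y=\frac2k\mathbf 1\mathbf 1^{\mathrm T}-I_k$ has $a_j^{\mathrm T}y_j=3-4/k$ and $D_j^{\mathrm T}y_j=4-4/k$. Therefore

$$
f(Y)/f(X)=17-32/k+16/k^2\to17\quad\text{as }k\to\infty .
$$

## 3 Global behavior of SCF

### 3.1 SCF iteration

Let $\mathbb G$ be the group of matrices $Q=\operatorname{diag}(Q_1,\dots,Q_\ell)$ with $Q_j\in\mathbb O^{k_j\times k_j}$. For $Q\in\mathbb G$ we have $\mathscr A(WQ)=\mathscr A(W)Q$ and $q(WQ)=q(W)$.

Call $X$ *aligned* if all $X_j^{\mathrm T}D_j\succeq0$. An *alignment* of $W$ is an aligned matrix $WQ$ with $Q\in\mathbb G$. It is obtained by taking each $Q_j$ to be an orthogonal polar factor of $W_j^{\mathrm T}D_j$.

> **Algorithm 1** (NPDvSCF, [16, Algorithm 1])
>
> **Input:** an initial guess $W^{(0)}\in\mathbb O$.
>
> 1. Let $X^{(0)}$ be an alignment of $W^{(0)}$.
> 2. For $i=0,1,\dots$, let $Y^{(i)}$ be an orthogonal polar factor of $\mathscr B(X^{(i)})$, and let $X^{(i+1)}$ be an alignment of $Y^{(i)}$.

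When a polar factor is not unique, any choice is allowed.

We record the choices in a companion sequence. Write $X^{(0)}=W^{(0)}Q^{(0)}$ and $X^{(i+1)}=Y^{(i)}R^{(i)}$ with $Q^{(0)},R^{(i)}\in\mathbb G$, and set

$$
W^{(i+1)}=Y^{(i)}(Q^{(i)})^{\mathrm T},\qquad Q^{(i+1)}=Q^{(i)}R^{(i)} .
$$

Then

$$
X^{(i)}=W^{(i)}Q^{(i)},\qquad\|W^{(i+1)}-W^{(i)}\|_{\mathrm F}=\|Y^{(i)}-X^{(i)}\|_{\mathrm F}.\tag{3.1}
$$

Following the idea of [11], we absorb the alignment into the objective:

$$
\Phi(W)=\max_{Q\in\mathbb G}f(WQ)=q(W)+2\sum_j\|W_j^{\mathrm T}D_j\|_{\mathrm{tr}} .
$$

The maximum is attained exactly at the alignments. Let $\mathbb D$ be the set of $W\in\mathbb R^{n\times k}$ such that

$$
\operatorname{rank}(W_j^{\mathrm T}D_j)=\operatorname{rank}(D_j)\quad\text{for }1\le j\le\ell .\tag{3.2}
$$

For $D_j\neq0$, factor $D_j=E_jV_j^{\mathrm T}$, where $E_j$ has full column rank and $V_j$ has orthonormal columns. Then

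$$
\|W_j^{\mathrm T}D_j\|_{\mathrm{tr}}=\operatorname{tr}\big[(E_j^{\mathrm T}W_jW_j^{\mathrm T}E_j)^{1/2}\big],
$$

and (3.2) says that the matrices $E_j^{\mathrm T}W_jW_j^{\mathrm T}E_j$ are nonsingular. So $\mathbb D$ is open and $\mathbb G$-invariant, and $\Phi$ is real analytic on $\mathbb D$.

On $\mathbb D$, put $\mathscr G=\frac12\nabla\Phi$, and let $\mathscr H_W=\frac12\nabla^2\Phi(W)$. If $WQ$ is an alignment of $W\in\mathbb D$, the function $\Phi(\cdot)-f(\cdot\,Q)$ is nonnegative and vanishes at $W$. Its first and second derivatives give

$$
\mathscr G(W)=\mathscr B(WQ)Q^{\mathrm T},\qquad\langle Z,\mathscr H_WZ\rangle\ge q(Z)\ge\mu\|Z\|_{\mathrm F}^2 .\tag{3.3}
$$

Finally, let

$$
\mathbb U=\{W\in\mathbb O\cap\mathbb D:\operatorname{rank}\mathscr G(W)=k\},\qquad\mathscr P(W)=\mathscr G(W)\big[\mathscr G(W)^{\mathrm T}\mathscr G(W)\big]^{-1/2}.
$$

The map $\mathscr P:\mathbb U\to\mathbb O$ is analytic, and $\mathscr P(WQ)=\mathscr P(W)Q$ for $Q\in\mathbb G$. By (3.3), whatever choices Algorithm 1 makes,

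$$
W^{(i)}\in\mathbb U\quad\Longrightarrow\quad W^{(i+1)}=\mathscr P(W^{(i)}).\tag{3.4}
$$

### 3.2 Convergence analysis

We use the following standard facts.

- **(F1)** If $f$ is analytic on a compact analytic Riemannian manifold and $\varphi\in\mathbb R$, there are $\theta\in(0,1)$ and $c,\eta>0$ such that $|f(X)-\varphi|^\theta\le c\|\operatorname{grad}f(X)\|$ whenever $|f(X)-\varphi|\le\eta$. This is the Łojasiewicz inequality [10] combined with compactness.
- **(F2)** On a connected analytic manifold, an analytic function that is not identically zero has a null zero set.
- **(F3)** Suppose that a closed subset of a connected $m$-dimensional manifold is covered by countably many smooth images of manifolds of dimension at most $m-2$. Then it is null and its complement is connected.
- **(F4)** A projection of a semialgebraic set is semialgebraic. If the projection is not null, it admits a smooth section over some nonempty open set [2].

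The first lemma is an application of the method of [1].

**Lemma 3.1** *Let all $A_j\succ0$. For every initial guess, $f(X^{(i)})$ is nondecreasing and $W^{(i)}$ converges to some $W_*$. Every accumulation point of $\{X^{(i)}\}$ is an alignment of $W_*$ and satisfies (1.3).*

*Proof* Write $\mathscr B(X^{(i)})=Y^{(i)}\Lambda_i$ with $\Lambda_i\succeq0$, and let $s_i=\|Y^{(i)}-X^{(i)}\|_{\mathrm F}$. By (2.1) and (2.2),

$$
f(X^{(i+1)})\ge f(Y^{(i)})\ge f(X^{(i)})+\mu s_i^2 .
$$

Let $f_\infty$ be the limit of the objective values, and put $\xi_i=f_\infty-f(X^{(i)})$. With $\beta=\max_{X\in\mathbb O}\|\mathscr B(X)\|_2$,

$$
\|\operatorname{grad}f(X^{(i)})\|_{\mathrm F}=2\big\|\Pi_{X^{(i)}}\big((Y^{(i)}-X^{(i)})\Lambda_i\big)\big\|_{\mathrm F}\le2\beta s_i .
$$

If some $\xi_i=0$, then all later $s_i$ vanish. Otherwise (F1) gives $\xi_i^\theta\le2c\beta s_i$ for large $i$, and by concavity

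$$
\xi_i^{1-\theta}-\xi_{i+1}^{1-\theta}\ge(1-\theta)\xi_i^{-\theta}\mu s_i^2\ge\frac{(1-\theta)\mu}{2c\beta}\,s_i .
$$

In both cases $\sum_is_i<\infty$, so $W^{(i)}$ converges by (3.1).

For the last claim, pass to a subsequence along which $X^{(i)}$, $Q^{(i)}$ and $\Lambda_i$ converge, and use $s_i\to0$. □

The next lemma is an analogue of [11, Theorem 3.1] for several blocks.

**Lemma 3.2** *Every global maximizer $X$ of (1.1) lies in $\mathbb D$.*

*Proof* Suppose that $X_j^{\mathrm T}D_jc=0$ for a unit vector $c$. We must show $D_jc=0$. Pad $c$ with zeros to get $\hat c\in\mathbb R^k$ supported on block $j$, and let $R=I_k-2\hat c\hat c^{\mathrm T}\in\mathbb G$.

Since $\hat c^{\mathrm T}X^{\mathrm T}D\hat c=0$, we have $f(XR)=f(X)$. So both $X$ and $XR$ are KKT points:

$$
\mathscr A(X)+D=X\Lambda,\qquad\mathscr A(X)+DR=X\Lambda',
$$

with $\Lambda$ and $\Lambda'$ symmetric. Subtracting gives $2D\hat c\hat c^{\mathrm T}=XS$, where $S=2X^{\mathrm T}D\hat c\hat c^{\mathrm T}$ is symmetric. Then $S\hat c=S^{\mathrm T}\hat c=2\hat c\,(\hat c^{\mathrm T}D^{\mathrm T}X\hat c)=0$. Hence $2D\hat c=XS\hat c=0$. □

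**Lemma 3.3** *Let all $A_j\succ0$ and $n>2k$. Then $\mathbb O\setminus\mathbb U$ is null, and the preimage under $\mathscr P$ of any null set is null.*

*Proof* Let $m=\dim\mathbb O$, and let $\widehat X$ be a global maximizer. We proceed in four steps.

*Step 1.* The set $\mathbb O\setminus\mathbb D$ is the zero set of the polynomial $\prod_j\det(E_j^{\mathrm T}W_jW_j^{\mathrm T}E_j)$, where the product is over the nonzero $D_j$. This polynomial does not vanish at $\widehat X$, by Lemma 3.2. Since $\mathbb O$ is connected, $\mathbb O\setminus\mathbb D$ is null by (F2).

*Step 2.* Consider the set $\Sigma=(\mathbb O\cap\mathbb D)\setminus\mathbb U$, which is closed in $\mathbb O\cap\mathbb D$. It is the projection of

$$
\widehat\Sigma=\{(W,c):W\in\mathbb O\cap\mathbb D,\ \|c\|_2=1,\ \mathscr G(W)c=0\}.
$$

Fix $(W_0,c_0)\in\widehat\Sigma$, and let the columns of $V\in\mathbb O^{n\times(n-k)}$ span $\mathcal R(W_0)^\perp$. Define $F(W,c)=V^{\mathrm T}\mathscr G(W)c\in\mathbb R^{n-k}$.

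The derivative of $F$ at $(W_0,c_0)$ in the tangent direction $(Z,0)$ with $Z=Vac_0^{\mathrm T}$ is $V^{\mathrm T}(\mathscr H_{W_0}Z)c_0$. Its inner product with $a$ is $\langle Z,\mathscr H_{W_0}Z\rangle\ge\mu\|a\|_2^2$. So $F$ is a submersion at $(W_0,c_0)$. Near this point, $\widehat\Sigma$ therefore lies in a submanifold of dimension

$$
m+(k-1)-(n-k)\le m-2 .
$$

Countably many such neighborhoods cover $\widehat\Sigma$. By (F3), $\Sigma$ is null and does not disconnect any component of $\mathbb O\cap\mathbb D$. With Step 1, this proves the first claim.

*Step 3.* We show that the set $\mathbb A$ of aligned matrices in $\mathbb O\cap\mathbb D$ is connected. Choose an orthogonal matrix $[U,U_\perp]$ with $U\in\mathbb O^{n\times k}$ and $\mathcal R(D)\subseteq\mathcal R(U)$. The elements of $\mathbb O$ are exactly the matrices

$$
X=UC+U_\perp V(I_k-C^{\mathrm T}C)^{1/2},\qquad C\in\mathbb R^{k\times k},\quad\|C\|_2\le1,\quad V\in\mathbb O^{(n-k)\times k}.
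$$

Such an $X$ is in $\mathbb A$ if and only if each $C_j^{\mathrm T}U^{\mathrm T}D_j$ is positive semidefinite with the same null space as $D_j$. These conditions define a convex set of matrices $C$. The manifold $\mathbb O^{(n-k)\times k}$ is connected because $n-k>k$. Hence $\mathbb A$ is a continuous image of a connected set.

Now $\mathbb O\cap\mathbb D=\bigcup_{Q\in\mathbb G}\mathbb AQ$ and $\widehat X\in\mathbb A$. So every component of $\mathbb O\cap\mathbb D$ contains a point $\widehat XQ$ with $Q\in\mathbb G$.

*Step 4.* By (3.3) and Lemma 2.1, $\mathscr G(\widehat X)=\widehat X\Lambda$ with $\Lambda\succ0$. Thus $\widehat X\in\mathbb U$ and $\mathscr P(\widehat X)=\widehat X$. Differentiating the polar decomposition of $\mathscr G(W)$ at $\widehat X$ in a tangent direction $Z$ gives

$$
\mathscr H_{\widehat X}Z=\big(\mathrm d\mathscr P(\widehat X)Z\big)\Lambda+\widehat XS,\qquad S=S^{\mathrm T}.\tag{3.5}
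$$

If $\mathrm d\mathscr P(\widehat X)Z=0$, then $\langle Z,\mathscr H_{\widehat X}Z\rangle=\langle Z,\widehat XS\rangle=0$, and so $Z=0$.

Thus $\mathrm d\mathscr P$ is invertible at $\widehat X$ and, by equivariance, at every $\widehat XQ$. By Steps 2 and 3, each component of $\mathbb U$ contains one of these points. By (F2), $\mathrm d\mathscr P$ is invertible outside a null set. The remaining open set is covered by countably many open sets on which $\mathscr P$ is a diffeomorphism, and the second claim follows. □

Call $W_*\in\mathbb O\cap\mathbb D$ a *saddle* if $\mathscr G(W_*)=W_*\Lambda_*$ with $\Lambda_*\succeq0$, and

$$
\langle Z,\mathscr H_{W_*}Z\rangle>\langle Z,Z\Lambda_*\rangle\quad\text{for some }Z\in\mathbb T_{W_*}.
$$

The matrix $\Lambda_*$ may be singular, in which case $\mathscr P$ is not defined at $W_*$. For this reason we use a direct cone argument in place of the stable manifold theorem.

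**Lemma 3.4** *Let all $A_j\succ0$. Every saddle $W_*$ has an open neighborhood $\mathbb B\subseteq\mathbb O$ such that*

$$
\mathbb S=\{W:\mathscr P^i(W)\in\mathbb U\cap\mathbb B\text{ for all }i\ge0\}
$$

*is null.*

*Proof* Let $\mathbb B=\{W\in\mathbb O:\|W-W_*\|_{\mathrm F}<\rho\}$ with $\rho$ small. The constants in the $O(\cdot)$ terms below do not depend on $\rho$.

Take $W,W'\in\mathbb S$, with images $W_+,W_+'$ under $\mathscr P$. Put $\delta=W-W'$ and $\delta_+=W_+-W_+'$. We have $\mathscr G(W)=W_+\Lambda_+$ with $\Lambda_+=W_+^{\mathrm T}\mathscr G(W)$ symmetric, and likewise for $W'$. Hence

$$
\Lambda_+-\Lambda_*=O(\rho),\qquad\Lambda_+-\Lambda_+'=O(\|\delta\|_{\mathrm F}+\|\delta_+\|_{\mathrm F}).
$$

Subtracting the two polar decompositions gives

$$
\mathscr H_{W_*}\delta=\delta_+\Lambda_*+W_*(\Lambda_+-\Lambda_+')+O\big(\rho(\|\delta\|_{\mathrm F}+\|\delta_+\|_{\mathrm F})\big).\tag{3.6}
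$$

Let $\Pi=\Pi_{W_*}$, $z=\Pi\delta$ and $z_+=\Pi\delta_+$. Since $(W+W')^{\mathrm T}\delta$ is skew-symmetric, $\delta-z=O(\rho\|\delta\|_{\mathrm F})$. The same holds for $\delta_+$.

On $\mathbb T_{W_*}$ define the self-adjoint operators

$$
HZ=\Pi(\mathscr H_{W_*}Z),\qquad LZ=\Pi(Z\Lambda_*).\tag{3.7}
$$

Then $H\succ0$ and $L\succeq0$. In the inner product $\langle\cdot,H\cdot\rangle$, with norm $|\cdot|$, the operator $K=H^{-1}L$ is self-adjoint and positive semidefinite. Its smallest eigenvalue $\kappa$ is less than $1$ because $W_*$ is a saddle.

Applying $\Pi$ to (3.6) removes the second term on the right and gives

$$
z=Kz_++e,\qquad|e|=O\big(\rho(|z|+|z_+|)\big).
$$

For small $\rho$ this implies $|z|=O(|z_+|)$. So, for any prescribed $\varepsilon>0$, we can choose $\rho$ such that $|e|\le\varepsilon|z_+|$.

Split $z=u+s$ and $z_+=u_++s_+$ along the eigenspace of $\kappa$ and its orthogonal complement. Choose $\kappa'>\kappa$ such that $K\succeq\kappa'I$ on the complement. Then

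$$
|u|\le\kappa|u_+|+|e|,\qquad\kappa'|s_+|\le|s|+|e| .
$$

Fix $\varepsilon>0$ with $4\varepsilon\le\kappa'-\kappa$ and $\kappa+2\varepsilon<1$. If $|s|\le|u|$, these inequalities give $(\kappa'-2\varepsilon)|s_+|\le(\kappa+2\varepsilon)|u_+|$. Consequently

$$
|s_+|\le|u_+|\qquad\text{and}\qquad|u|\le(\kappa+2\varepsilon)|u_+| .
$$

This argument can be repeated along the two orbits, which are bounded. It forces $u=0$, hence $z=0$ and $W=W'$.

Distinct points of $\mathbb S$ therefore satisfy $|u|<|s|$. In the chart $W\mapsto\Pi(W-W_*)$, the set $\mathbb S$ lies on a Lipschitz graph over a subset of a proper subspace. So it is null. □

**Lemma 3.5** *Fix the $A_j$ and a nonempty set $J\subseteq\{1,\dots,\ell\}$, and let $D_j=0$ for $j\notin J$. For almost every $D_J=(D_j)_{j\in J}$, every KKT point $X$ has $X_j^{\mathrm T}D_j$ nonsingular for all $j\in J$.*

*Proof* Suppose not. By (F4), there are an index $j\in J$ and a smooth map $D_J\mapsto X(D_J)$, defined on a nonempty open set, whose values are KKT points with $\det(X_j^{\mathrm T}D_j)=0$.

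Let $v(D_J)$ be the objective value at $X(D_J)$. The derivatives of $X(D_J)$ are tangent to $\mathbb O$, so the KKT condition gives $\nabla v=2X_J$. Thus the derivative $\mathscr J$ of $D_J\mapsto X_J$ is self-adjoint.

Let $E$ be the vector field whose $j$th block is $X_j$ and whose other blocks vanish. Differentiating $\|X_j\|_{\mathrm F}^2=k_j$ gives $\langle E,\mathscr JZ\rangle=0$ for all $Z$, so $\mathscr JE=0$. Hence $X_J$ is constant along an integral curve of $E$, and the $j$th block of that curve is $D_j+sX_j$.

It follows that $\det(X_j^{\mathrm T}D_j+sI_{k_j})=0$ for all small $s$, which is impossible. □

We can now prove the main result. Let $f_0=\sum_jk_j\lambda_{\min}(A_j)$.

**Theorem 3.1** *Let all $A_j\succ0$ and $n>2k$. Let $\{X^{(i)}\}$ be generated by Algorithm 1, put $f_\infty=\lim_if(X^{(i)})$, and let $\gamma$ be as in (1.4).*

(a) *For every initial guess, each of the subspaces $\mathcal R(X_j^{(i)})$ converges. If some accumulation point $X_*$ has all $X_{*j}^{\mathrm T}D_j$ nonsingular, then $X^{(i)}\to X_*$.*

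(b) *There is a null set $\mathbb Z\subset\mathbb O$ such that, for $W^{(0)}\notin\mathbb Z$, every accumulation point satisfying (3.2) is a second order point. If there is such an accumulation point, then*

$$
f_\infty-f_0\ge\gamma\,(f_{\max}-f_0).\tag{3.8}
$$

*In particular $f_\infty\ge\gamma f_{\max}$. Also $f_\infty\ge\frac12f_{\max}-2\|D\|_{\mathrm{tr}}$.*

(c) *All accumulation points satisfy (3.2) if $D=0$. The same is true for almost every $D$, and it remains true if some prescribed blocks $D_j$ are zero and the others are chosen outside a null set.*

(d) *In each case of (1.4) and for each $\gamma'>\gamma$, there is an instance with $A_j\succ0$ and $n>2k$ that has the following property. On a nonempty open set of initial guesses, all accumulation points satisfy (3.2) and $f_\infty<\gamma'f_{\max}$. The property persists under small perturbations of the $A_j$ and, when $D\ne0$, of $D$.*

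*Proof* For item (a), Lemma 3.1 and (3.1) give $\mathcal R(X_j^{(i)})=\mathcal R(W_j^{(i)})\to\mathcal R(W_{*j})$. Under the additional assumption, $W_*$ has only one alignment, so $\{X^{(i)}\}$ has only one accumulation point.

For item (b), cover the set of saddles by countably many neighborhoods $\mathbb B_r$ from Lemma 3.4, with corresponding null sets $\mathbb S_r$. Define

$$
\mathbb Z=\bigcup_{i\ge0}\mathscr P^{-i}\Big((\mathbb O\setminus\mathbb U)\cup\bigcup_r\mathbb S_r\Big).
$$

This set is null by Lemma 3.3. Let $W^{(0)}\notin\mathbb Z$. By (3.4) and induction, $W^{(i)}=\mathscr P^i(W^{(0)})\in\mathbb U$ for all $i$.

The limit $W_*$ is not a saddle. Otherwise it would lie in some $\mathbb B_r$, and then $W^{(i)}\in\mathbb S_r$ for large $i$, contrary to $W^{(0)}\notin\mathbb Z$.

Let $X_*=W_*Q$ be an accumulation point satisfying (3.2). By Lemma 3.1 it satisfies (1.3) with some $\Lambda\succeq0$. Moreover $W_*\in\mathbb D$, and (3.3) gives $\mathscr G(W_*)=W_*Q\Lambda Q^{\mathrm T}$. Since $W_*$ is not a saddle, every $Z\in\mathbb T_{W_*}$ satisfies

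$$
q(ZQ)=q(Z)\le\langle Z,\mathscr H_{W_*}Z\rangle\le\langle ZQ,ZQ\Lambda\rangle .
$$

As $\mathbb T_{X_*}=\mathbb T_{W_*}Q$, this is (2.4) at $X_*$. So $X_*$ is a second order point.

By Lemma 2.1, $X_*$ is also a second order point for the matrices $A_j-\lambda_{\min}(A_j)I_n$, whose objective on $\mathbb O$ is $f-f_0$. Theorem 2.1 applied to that problem gives (3.8), and $f_\infty\ge\gamma f_{\max}$ follows because $f_0\ge0$. The last bound is Theorem 2.1(a).

Item (c) follows from Lemmas 3.1 and 3.5, since (3.2) always holds for a zero block.

For item (d), take the appropriate one of Examples 2.1–2.3, with $k$ large in the last case. Pad all matrices with zeros so that $n>2k$. The point $X$ still satisfies (1.3) and (2.4), because $\Lambda\succeq0$. For small $\varepsilon>0$, change the data as follows:

$$
\begin{aligned}
&A_j\leftarrow A_j+\varepsilon I_n+\varepsilon x_jx_j^{\mathrm T}&&\text{if }D=0,\\
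&A_j\leftarrow A_j+\varepsilon I_n,\quad D\leftarrow D+\varepsilon X&&\text{if }D\ne0 .
\end{aligned}
$$

In both cases $X$ remains a KKT point, and its multiplier becomes $\Lambda+2\varepsilon I_k\succ0$. The $j$th column of a tangent vector is orthogonal to $x_j$, so for the new data

$$
q(Z)-\langle Z,Z\Lambda\rangle\le-\varepsilon\|Z\|_{\mathrm F}^2\quad\text{for }Z\in\mathbb T_X .
$$

Either $D=0$ or all $x_j^{\mathrm T}d_j>0$. Hence $X\in\mathbb U$, and $\Phi=f$ near $X$.

Thus $X$ is a fixed point of $\mathscr P$, and the operators (3.7) at $X$ satisfy $0\prec H\prec L$. The calculation in (3.5) gives $\mathrm d\mathscr P(X)=L^{-1}H$, whose spectral radius is less than $1$. So $W^{(i)}\to X$ for all $W^{(0)}$ near $X$, and then $f_\infty=f(X)$. For small $\varepsilon$ this value is less than $\gamma'f_{\max}$.

By the implicit function theorem, the attracting fixed point persists under the stated perturbations and varies continuously with them. □

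**Remark 3.1** We comment on the hypotheses.

(i) Inequality (3.8) is unchanged when the $A_j$ are shifted. For semidefinite data, one may run Algorithm 1 with $A_j+\alpha I_n$ for any $\alpha>0$, and the guarantee then holds for the original objective.

(ii) If $n\le2k$, replace $A_j$ by $\operatorname{diag}(A_j,\lambda_{\min}(A_j)I)$ and pad $D$ with zero rows until there are more than $2k$ rows. The padded objective equals $f_0+g(X)$, where $X$ consists of the first $n$ rows of the variable, $\|X\|_2\le1$, and

$$
g(X)=\sum_j\operatorname{tr}\big(X_j^{\mathrm T}[A_j-\lambda_{\min}(A_j)I_n]X_j\big)+2\langle X,D\rangle .
$$

Since $g$ is convex, an orthogonal polar factor $Y\in\mathbb O^{n\times k}$ of $\nabla g(X)$ satisfies $f(Y)-f_0=g(Y)\ge g(X)$. So padding does not change $f_{\max}$, and any value attained for the padded problem is recovered by one polar decomposition.

(iii) Condition (3.2) is weaker than the assumption $\operatorname{rank}(X_{*j}^{\mathrm T}D_j)=k_j$ in [16, Theorem 3.2(c)]. The assumption $\operatorname{rank}\mathscr B(X_*)=k$ made there is a consequence in item (b), by Lemma 2.1.

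## 4 A finite-step guarantee by plane rotations

Theorem 3.1 is asymptotic and excludes a null set of initial guesses. Both limitations disappear for $D=0$ if the iteration also tries the rotations behind Lemma 2.2. The price is $k$ extreme eigenvector computations per step. In this section we assume only that $A_j\succeq0$ and $n\ge2$.

> **Algorithm 2** (SCF with plane rotations, for $D=0$)
>
> **Input:** $X^{(0)}\in\mathbb O$. For $i=0,1,\dots$:
>
> 1. Set $X=X^{(i)}$, $B=\mathscr A(X)$, $M=\operatorname{sym}(BX^{\mathrm T})$, and $\tau=\dfrac{k+3}{2i+k+3}$.
> 2. Compute an orthogonal polar factor $Y$ of $B$.
> 3. For $1\le p\le k$, find a unit vector $v_p\perp x_p$ that maximizes $v^{\mathrm T}[(1-\tau/2)A_{(p)}-M]v$, and form the rotations
> $$R_p^\pm=I_n-\tau(x_px_p^{\mathrm T}+v_pv_p^{\mathrm T})\pm\sqrt{2\tau-\tau^2}\,(v_px_p^{\mathrm T}-x_pv_p^{\mathrm T}).$$
> 4. Let $X^{(i+1)}$ be the best of $Y$ and the $2k$ matrices $R_p^\pm X$.

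The schedule for $\tau$, and the induction in Theorem 4.1, are modeled on the usual analysis of the Frank–Wolfe method.

**Lemma 4.1** *In Algorithm 2, the gain $\Delta=f(X^{(i+1)})-f(X)$ is nonnegative, and*

$$
f_{\max}\le2f(X)+\frac{k+3}{2\tau}\,\Delta+3\tau f_{\max}.\tag{4.1}
$$

*Proof* Write $B=Y\Lambda$, and put

$$
t=\operatorname{tr}\Lambda=\|B\|_{\mathrm{tr}},\qquad g=\|(Y-X)\Lambda^{1/2}\|_{\mathrm F}^2 .
$$

By (2.1) and (2.2), $g=2(t-f(X))$ and $0\le g\le\Delta$. Also $t=\langle Y,\mathscr A(X)\rangle\le\sqrt{q(Y)q(X)}\le f_{\max}$.

Let $\lambda_p=x_p^{\mathrm T}Mx_p=x_p^{\mathrm T}A_{(p)}x_p\ge0$, so that $\sum_p\lambda_p=f(X)$. Apply (2.1) to $R_p^+X$ and $R_p^-X$, keep only column $p$ in the term $q$, and average over the two signs. This gives

$$
\Delta\ge(2\tau-\tau^2)\,v_p^{\mathrm T}A_{(p)}v_p-2\tau(\lambda_p+v_p^{\mathrm T}Mv_p).
$$

Put $N_p=A_{(p)}-M$. By the choice of $v_p$, every $w\perp x_p$ with $\|w\|_2\le1$ satisfies

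$$
w^{\mathrm T}N_pw\le\lambda_p+\frac{\Delta}{2\tau}+\frac\tau2\,w^{\mathrm T}A_{(p)}w .\tag{4.2}
$$

Let $U$ be a global maximizer, with columns $u_p=c_px_p+w_p$ and $w_p\perp x_p$, and let $C=\operatorname{diag}(c_p)$. The vector $N_px_p$ is orthogonal to $x_p$ and is the $p$th column of $\frac12(B-XB^{\mathrm T}X)$. Therefore

$$
f_{\max}=\operatorname{tr}(U^{\mathrm T}MU)+\sum_pw_p^{\mathrm T}N_pw_p+\langle UC,\,B-XB^{\mathrm T}X\rangle .\tag{4.3}
$$

We bound the three terms in turn. The first satisfies

$$
\operatorname{tr}(U^{\mathrm T}MU)=\langle UU^{\mathrm T}X,B\rangle\le t\le f(X)+\Delta/2 .
$$

For the second, $\sum_pw_p^{\mathrm T}A_{(p)}w_p=q(U-XC)\le4f_{\max}$. So (4.2) gives

$$
\sum_pw_p^{\mathrm T}N_pw_p\le f(X)+\frac{k\Delta}{2\tau}+2\tau f_{\max}.
$$

For the third, note that

$$
B-XB^{\mathrm T}X=(Y-X)\Lambda+X\big[X^{\mathrm T}(X-Y)\Lambda\big]^{\mathrm T},\qquad\|(Y-X)\Lambda\|_{\mathrm{tr}}\le\sqrt{gt}.
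$$

Since $\|UC\|_2\le1$, the third term is at most $2\sqrt{\Delta f_{\max}}\le\Delta/\tau+\tau f_{\max}$.

Insert these bounds into (4.3) and use $\tau\le1$ to obtain (4.1). □

**Theorem 4.1** *Let $D=0$, $A_j\succeq0$ and $n\ge2$. For every initial guess and every $i\ge0$, Algorithm 2 satisfies*

$$
f(X^{(i)})\ge\Big(\frac12-\frac{3(k+3)}{2i+k+3}\Big)f_{\max}.
$$

*Proof* Let $\nu=k+3$, $s=2i+\nu\ge4$, and $\xi_i=\frac12f_{\max}-f(X^{(i)})$. Lemma 4.1 with $\tau=\nu/s$ gives

$$
\xi_{i+1}\le\Big(1-\frac4s\Big)\xi_i+\frac{6\nu}{s^2}f_{\max}.
$$

The claim $\xi_i\le3\nu f_{\max}/s$ is clear for $i=0$. If it holds for $i$, then

$$
\xi_{i+1}\le\frac{3\nu(s-2)}{s^2}f_{\max}\le\frac{3\nu}{s+2}f_{\max}.\qquad\square
$$

**Corollary 4.1** *Let $A_j\succeq0$, $n\ge2$ and $0<\varepsilon<1/2$, and let $D$ be arbitrary. Let $X'$ be the result of $\lceil3(k+3)/(2\varepsilon)\rceil$ steps of Algorithm 2 applied to $q$. Let $X''$ be an orthogonal polar factor of $D$. Then the best of $X'$, $-X'$ and $X''$ has objective value at least $\frac13(1-2\varepsilon)f_{\max}$.*

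*Proof* Let $q_{\max}$ be the maximum of $q$ on $\mathbb O$. We have

$$
\max\{f(X'),f(-X')\}\ge q(X')\ge(\tfrac12-\varepsilon)q_{\max},\qquad f(X'')\ge2\|D\|_{\mathrm{tr}} .
$$

Average these inequalities with weights $2/3$ and $1/3$, and use $f_{\max}\le q_{\max}+2\|D\|_{\mathrm{tr}}$. □

Algorithm 1 and its LOCG acceleration [16, Algorithm 2] never decrease $f$. Started from the point in Corollary 4.1, both retain its guarantee.

## 5 Applications

### 5.1 MAXBET and MvPS subproblems

Let the $A_j$ be positive definite and $n>2k$.

The MAXBET subproblem has $\ell=1$. For almost every $D$ and almost every initial guess, Theorem 3.1 shows that $X^{(i)}$ converges to a second order point with value at least $2f_{\max}/(2+3\sqrt3)$.

The subproblem of multi-view partially shared subspace learning (MvPS) in [16, Section 5.2] has $\ell=2$ and $D_2=0$. It never satisfies the rank assumption of [16, Theorem 3.2(c)], but Theorem 3.1(c) covers it. For almost every $D_1$ and almost every initial guess, all accumulation points are second order points, and

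$$
f_\infty\ge\max\big\{\tfrac1{17}f_{\max},\ \tfrac12f_{\max}-2\|D_1\|_{\mathrm{tr}}\big\}.
$$

We do not claim that $1/17$ is sharp for this subclass.

### 5.2 Sums of heterogeneous quadratic forms

Let $D=0$, $A_j\succeq0$ and all $k_j=1$. The SDP relaxation of [5] is

$$
f_{\mathrm{SDP}}=\max\Big\{\sum_j\operatorname{tr}(A_jP_j):\ P_j\succeq0,\ \operatorname{tr}P_j=1,\ \sum_jP_j\preceq I_n\Big\}.
$$

At a second order point, with $M$ and $\lambda_j$ as in Lemma 2.2, we have $(A_j-M)x_j=0$. So (2.5) implies

$$
A_j\preceq M+\lambda_jI_n\quad\text{for all }j .
$$

Every feasible point of the SDP therefore has value at most $\operatorname{tr}M+\sum_j\lambda_j=2f(X)$, and

$$
f(X)\le f_{\max}\le f_{\mathrm{SDP}}\le2f(X).
$$

The certificate of [5, Theorem 4.1] proves exact optimality when it exists. This weaker certificate exists at every second order point and requires no SDP to be solved.

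## 6 Concluding remarks

For positive definite $A_j$ and $n>2k$, we have strengthened the convergence theorem of [16] from necessary conditions to a comparison with the global maximum. From almost every initial guess, and under the generic rank condition (3.2), the SCF iteration attains the fraction $\gamma$ in (1.4). No larger fraction is valid. For $D=0$, adding plane rotations attains the fraction $1/2-\varepsilon$ in $O(k/\varepsilon)$ steps from every initial guess.

Two questions remain open. We do not know whether (3.2) can be dropped from Theorem 3.1(b) for the exceptional matrices $D$. We also have no guarantee for the LOCG acceleration from a random initial guess, only from the starting point of Corollary 4.1.
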